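# Disjoint Cycles and the Error of the Bethe Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For an attractive binary pairwise model, clamping shows that the true and Bethe partition functions satisfy $Z_B\le Z\le 2^{\nu}Z_B$, where $\nu$ is the size of a smallest feedback vertex set (Weller and Jebara, 2014). We ask for the exact worst case of $Z/Z_B$ on each given graph. We show that it is $2^{\kappa}$, where $\kappa$ is the largest number of vertex-disjoint cycles, in three settings:

- any graph and any fields, with edge weights up to the threshold at which belief propagation is guaranteed to converge;
- any graph of maximum degree 3 and any edge weights, with fields of one sign;
- any attractive model at all, if $\kappa=1$.

The second bound extends to every graph if edge-disjoint cycles are counted. Our main tool is a clamp with one negative weight. It can be moved through the graph at no cost, so that a factor of 2 is paid only when its path closes a cycle. We conjecture that $2^\kappa$ is the answer for all attractive models, but do not prove this.

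## 1 Introduction

The partition function $Z$ of an undirected graphical model is usually too expensive to compute, and the Bethe partition function $Z_B$ is one of its most widely used substitutes. The two agree on forests, so any error is caused by cycles. It is natural to ask how much error the cycles of a given graph can support.

For attractive binary models, Ruozzi (2012) proved that $Z_B\le Z$. Weller and Jebara (2014) bounded the error in the other direction. Clamping a variable, and summing over its two values, raises $Z_B$ by a factor of at most 2. Hence $Z\le2^\nu Z_B$ whenever $\nu$ vertices meet every cycle. Their tight example, credited to Ruozzi, consists of $\nu$ disjoint cycles with very strong edges.

In that example, the number of vertices needed to meet all cycles equals the number of disjoint cycles. In general these differ, by a factor that can be logarithmic (Erdős and Pósa, 1965). A connected cubic graph with $n$ vertices and girth $g$ has $\nu>n/4$, yet it has at most $n/g$ disjoint cycles. Can the many overlapping cycles of such a graph together do more harm than its best family of disjoint ones? In the settings that we treat, they cannot, even by a constant factor.

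Definitions and cited results are collected in §2, and the main theorem is stated in §3. In §4, we introduce signed clamps and handle fields of one sign with arbitrary edge weights. In §5, we allow arbitrary fields. We first bound $Z/Z_B$ by a sum over even subgraphs, which we control by a linearized form of the argument of §4. We then show that $Z_B/Z$ is at least the probability that the variables equal to 1 induce a forest. What remains open is described in §6.

### 1.1 Related work

The loop series gives an exact expansion of $Z/Z_B$ (Chertkov and Chernyak, 2006; Sudderth et al., 2007), and Vontobel (2025) studied the ratio through double covers. Saade et al. (2017) bounded the ferromagnetic partition function by a determinant, under essentially our spectral condition. Their bound diverges at the threshold, whereas ours holds there.

Sharp constants are known for the permanent. Anari and Rezaei (2019) found the worst ratio for matrices of a given size, and Dong and Jain (2026) found it for a given size and girth, using conditioning and non-backtracking walks. Disjoint cycles are extremal in both results. Here we fix the graph itself, and the answer is an integer packing number. Aracena et al. (2017) studied a similar question for the number of fixed points of a monotone Boolean network.

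Splitting vertices along a self-avoiding walk is familiar from Weitz (2006), who clamps the copies to fixed values. Our monotonicity argument for messages follows Koehler (2019).

## 2 Preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph on $n$ vertices, and let $\mathcal N(i)$ be the set of neighbors of $i$. We encode $X_i\in\{0,1\}$ by $\sigma_i=2X_i-1$. Up to a constant factor, which does not affect $Z/Z_B$, an attractive binary pairwise model has weights

$$w(\sigma)=\prod_{i\in\mathcal V}(1+y_i\sigma_i)\prod_{(i,j)\in\mathcal E}(1+t_{ij}\sigma_i\sigma_j).$$

Here $y_i=\tanh h_i\in(-1,1)$ are the *fields* and $t_{ij}=\tanh J_{ij}\in[0,1)$ are the *edge weights*. In the notation of Weller and Jebara (2014), $W_{ij}=4J_{ij}$. We normalize by

$$Z=2^{-n}\sum_\sigma w(\sigma),\qquad \log Z_B=\max_q\big[\mathbb E_q\log w+S_B(q)\big]-n\log 2,$$

where $q$ ranges over the local polytope and $S_B$ is the Bethe entropy. We write $\langle\cdot\rangle$ for true expectations, and $m_i=\langle\sigma_i\rangle$. A model and its graph are denoted by the same letter. Edges of weight zero may be deleted, so when proving upper bounds we assume that all $t_{ij}>0$.

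### 2.1 Cycle packings and related definitions

**Definition 1.** Let $\kappa(G)$ be the largest number of vertex-disjoint cycles in $G$, and $\kappa_e(G)$ the largest number of edge-disjoint cycles.

Clearly $\kappa\le\nu$. If the maximum degree is at most 3, then two cycles that share a vertex also share an edge, so $\kappa_e=\kappa$.

**Definition 2.** The fields are *consistent* if all $y_i\ge0$. The edge weights are *subcritical* if the non-backtracking operator

$$(Kx)_{i\to j}=\sum_{k\in\mathcal N(i)\setminus j}t_{ik}\,x_{k\to i}$$

has spectral radius at most 1.

Fields that are all nonpositive become consistent after flipping every variable. Subcriticality, with strict inequality, is the condition under which Mooij and Kappen (2007) proved that belief propagation (BP) converges for all fields.

### 2.2 Belief propagation and correlation inequalities

Let $a\oplus b=(a+b)/(1+ab)$. The BP update is

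$$f(x)_{i\to j}=y_i\oplus\bigoplus_{k\in\mathcal N(i)\setminus j}t_{ik}x_{k\to i}.$$

Every Bethe optimum is given by a fixed point of $f$ (Yedidia et al., 2005). At any fixed point, the exponential of the Bethe objective equals

$$\mathcal Z(x)=\frac{\prod_i Z_i(x)}{\prod_{(i,j)\in\mathcal E}(1+t_{ij}x_{i\to j}x_{j\to i})},\qquad Z_i(x)=\frac12\sum_{\sigma=\pm1}(1+y_i\sigma)\prod_{k\in\mathcal N(i)}(1+t_{ik}x_{k\to i}\sigma).\tag{1}$$

Suppose that the fields are consistent. Then $f$ is monotone on vectors with entries in $[0,1]$, so iterating from the all-ones vector converges to the greatest fixed point $x^*$. Call $x$ a *subsolution* if $0\le x\le f(x)$. By monotonicity, every subsolution satisfies $x\le x^*$. We write

$$M_i=y_i\oplus\bigoplus_{k\in\mathcal N(i)}t_{ik}x^*_{k\to i}$$

for the Bethe estimate of $m_i$.

We use the following published results for attractive models.

- **(R1)** With consistent fields, $Z_B=\mathcal Z(x^*)$ (Koehler, 2019).
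- **(R2)** With consistent fields, $m_i\ge0$ and $\langle\sigma_i\sigma_j\rangle\ge m_im_j$, and $\langle\sigma_i\sigma_j\rangle$ is nondecreasing in each edge weight (Griffiths, 1967; Kelly and Sherman, 1968).
- **(R3)** With zero fields, $\langle\sigma_i\sigma_j\rangle\le\sum_P\prod_{e\in P}t_e$, summed over self-avoiding paths from $i$ to $j$ (Fisher, 1967).
- **(R4)** With zero fields, $\langle\sigma_{i_1}\cdots\sigma_{i_{2k}}\rangle$ is at most the sum, over all pairings of the $2k$ factors, of the product of the pair correlations (Newman, 1975).
- **(R5)** With arbitrary fields, $\langle\sigma_i\sigma_j\rangle-m_im_j$ is at most the value of $\langle\sigma_i\sigma_j\rangle$ with zero fields and the same edge weights (Ding et al., 2023).

## 3 The Worst-Case Error on a Given Graph

Our main result is the following.

**Theorem 3.** *An attractive binary pairwise model on $G$ satisfies $Z\le2^{\kappa(G)}Z_B$ in each of these cases:*

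*(a) the edge weights are subcritical;*

*(b) the fields are consistent and $G$ has maximum degree at most 3;*

*(c) $\kappa(G)\le1$.*

*In each case, and on every graph to which it applies, the supremum of $Z/Z_B$ over the permitted models equals $2^{\kappa(G)}$.*

The three upper bounds follow from Theorems 12, 7 and 14 respectively.

For the last assertion, choose disjoint cycles $C_1,\dots,C_\kappa$. Give their edges weight $t<1$, and set all other weights and all fields to zero. The fields are consistent and $K$ has spectral radius at most $t$. Since $f(x)\le Kx$, we have $x^*=0$, so $Z_B=1$. On the other hand, $Z=\prod_l(1+t^{|C_l|})$, which tends to $2^\kappa$ as $t\to1$. By continuity, the remaining edges may be given small positive weights instead.

In particular, in case (a), a model on $n$ variables with girth $g$ has $Z\le2^{\lfloor n/g\rfloor}Z_B$, whatever its degrees and fields.

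## 4 Models with Consistent Fields

In §4.1, we reduce to zero fields. In §4.2, we prove the key step, which moves a signed clamp through a variable. We repeat this step in §4.3 until a cycle is closed.

### 4.1 Removing consistent fields can only increase the error

**Lemma 4.** *With consistent fields, $\mathcal Z(x)\le Z_B$ for every subsolution $x$.*

*Proof.* As a function of the single message $x_{j\to i}$, expression (1) is a positive multiple of

$$\frac{1+t_{ij}\,x_{j\to i}\,f(x)_{i\to j}}{1+t_{ij}\,x_{j\to i}\,x_{i\to j}}.$$

Here $f(x)_{i\to j}$ does not depend on $x_{j\to i}$ and is at least $x_{i\to j}$, so the function is nondecreasing. Thus replacing $x_{j\to i}$ by $f(x)_{j\to i}$ cannot decrease $\mathcal Z$, and it leaves a subsolution. Updating the messages cyclically gives an increasing sequence that converges to a fixed point, where $\mathcal Z\le Z_B$. □

The first assertion below goes back to Krinsky (1975). We include the short proof.

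**Lemma 5.** *With consistent fields, $m_u\le M_u$ for every $u$. Consequently, setting all fields to zero cannot decrease $Z/Z_B$.*

*Proof.* Use induction on the number of edges. If $u$ is isolated, equality holds. Otherwise take an edge $e=(u,v)$ of weight $t$. Let $\alpha,\beta,\gamma$ be the expectations of $\sigma_u,\sigma_v,\sigma_u\sigma_v$ in $G-e$. By (R2) and the inductive hypothesis,

$$m_u=\frac{\alpha+t\beta}{1+t\gamma}\le\alpha\oplus t\beta\le M_u(G-e)\oplus tM_v(G-e).$$

Extend the greatest fixed point of $G-e$ by $x_{u\to v}=M_u(G-e)$ and $x_{v\to u}=M_v(G-e)$. This is a subsolution for $G$, so the right side is at most $x^*_{u\to v}\oplus tx^*_{v\to u}=M_u$.

Now replace each $h_i$ by $sh_i$, for $s\in[0,1]$. Apart from a normalizing term shared with $\log Z$, the function $\log Z_B$ is a maximum of affine functions of $s$. By (R1), it has subgradient $\sum_ih_iM_i$. Hence $\log(Z/Z_B)$ is Lipschitz in $s$, with derivative $\sum_ih_i(m_i-M_i)\le0$ almost everywhere. □

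### 4.2 A signed clamp can be passed to one half of a split variable

For a model $H$, a vertex $u$ and a number $A>0$, define

$$T(H,u,A)=Z(H)\Big(1+\frac{m_u}{A}\Big).$$

This is the partition function after multiplying the weights by $1+\sigma_u/A$. For $A=1$, it is twice the partition function with $X_u$ clamped to 1. For $A<1$, the other value of $X_u$ receives a negative weight. We call the factor a *signed clamp*.

Suppose that $y_u=0$ and that $u$ has degree at least 2. To *split* $u$, divide its edges into two nonempty groups and attach them to two copies $u_1,u_2$. Let $H_1(z)$ be the resulting model with field 0 at $u_1$ and field $z$ at $u_2$. Define $H_2(z)$ with the roles exchanged.

**Lemma 6.** *Let $H$ have consistent fields, let $u$ be split as above, and let $A>M_u(H)$ and $\epsilon>0$. Then there are $A_1,A_2\in(0,1)$ such that, writing $H_l=H_l(A_l)$:*

*(i) $A_l>M_{u_l}(H_l)$ for $l=1,2$;*

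*(ii) $Z_B(H_l)\le(1+\epsilon)Z_B(H)$ for $l=1,2$;*

*(iii) $T(H,u,A)\le\max_l T(H_l,u_l,A_l)$.*

*Proof.* The function $g(z)=M_{u_1}(H_1(z))$ is nonnegative and nondecreasing on $[0,1)$. It is bounded away from 1, since all edge weights are below 1. Let $z_1=\sup\{z:g(z)\ge z\}$. By monotonicity, $g(z_1)=z_1$, and $g(z)<z$ for all $z>z_1$. Define $z_2$ in the same way.

Let $x$ be the greatest fixed point for $H_1(z_1)$, regarded as a vector of messages on $H$. The field $z_1$ at $u_2$ is exactly the combined input that $x$ delivers to $u_1$. Therefore the messages leaving $u_2$ satisfy the BP equations of $H$. Those leaving $u_1$ are at most their updates in $H$, and all other equations are unchanged. So $x$ is a subsolution for $H$, which has two consequences.

First, $x\le x^*$, so $z_1$ is at most the combined input that $x^*$ delivers to $u$ along the first group of edges. The same holds for $z_2$ and the second group. Hence

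$$z_1\oplus z_2\le M_u(H)<A.$$

Second, the product of $1+t_{uk}x_{k\to u}\sigma$ over the first group equals $Z_{u_1}(x)(1+z_1\sigma)$. Thus $Z_u(x)=Z_{u_1}(x)Z_{u_2}(x)$, and (1) takes the same value for $H$ and for $H_1(z_1)$. By (R1) and Lemma 4, $Z_B(H_1(z_1))\le Z_B(H)$. Likewise $Z_B(H_2(z_2))\le Z_B(H)$.

Choose each $A_l$ slightly larger than $z_l$. Then (i) holds, and (ii) holds because $Z_B$ is continuous in the fields. We may also ensure that $A':=A_1\oplus A_2\le A$.

For (iii), put

$$\lambda_1=\frac{A_1(1-A_2^2)}{(A_1+A_2)(1-A_1A_2)},\qquad \lambda_2=\frac{A_2(1-A_1^2)}{(A_1+A_2)(1-A_1A_2)}.$$

These are positive and sum to 1. They also satisfy $\lambda_1/A_1+\lambda_2A_2=\lambda_2/A_2+\lambda_1A_1=1/A'$. Comparing the coefficients of $1,a,b,ab$ shows that, for $a,b\in\{\pm1\}$,

$$(1+ab)\Big(1+\frac a{A'}\Big)=\lambda_1\Big(1+\frac a{A_1}\Big)(1+A_1b)+\lambda_2\Big(1+\frac b{A_2}\Big)(1+A_2a).\tag{2}$$

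Take $a=\sigma_{u_1}$ and $b=\sigma_{u_2}$. Multiply (2) by the weights of $H_1(0)$ and average over all configurations. The factor $1+ab$ rejoins the two copies, so

$$T(H,u,A')=\lambda_1T(H_1,u_1,A_1)+\lambda_2T(H_2,u_2,A_2).$$

Finally, $T(H,u,A)\le T(H,u,A')$ because $m_u\ge0$. □

### 4.3 Each factor of 2 uses up a cycle

**Theorem 7.** *On every graph, an attractive model with consistent fields satisfies $Z\le2^{\kappa_e(G)}Z_B$.*

*Proof.* Use induction on the number of edges, the edgeless case being trivial. By Lemma 5, we may assume that $G$ has zero fields.

We move a signed clamp along a walk. A *stage* consists of:

- a walk $v_0,\dots,v_k$ in $G$ with distinct edges, whose vertices are distinct except that $v_k$ may repeat an earlier one;
- a model $H$ obtained from $G$ by splitting visited vertices, deleting the edges of the walk, discarding some isolated vertices, and placing nonnegative fields on copies of visited vertices;
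- a copy $u$ of $v_k$ in $H$, which has zero field unless $v_k$ is a repeat, and which is not isolated if $k=0$.

We claim that every stage satisfies

$$T(H,u,A)\le2^{\kappa_e(G)}Z_B(H)\qquad\text{for all }A>M_u(H).\tag{3}$$

The theorem follows by taking $k=0$ and $H=G$, where $m_u=0$.

When the copies are rejoined, each cycle of $H$ becomes a closed trail of $G$ that avoids the edges of the walk. Every closed trail contains a cycle. Hence $\kappa_e(H)\le\kappa_e(G)$, and $\kappa_e(H)\le\kappa_e(G)-1$ if $v_k$ is a repeat. If $k\ge1$, then $H$ has fewer edges than $G$, so the theorem holds for $H$.

We prove (3) by induction on the number of edges of $H$, and then on the degree of $u$.

*Case 1: $v_k$ is a repeat.* Lemma 5 gives $m_u<A$. Thus $T(H,u,A)\le2Z(H)\le2\cdot2^{\kappa_e(G)-1}Z_B(H)$.

In the remaining cases, $v_k$ is not a repeat, so $y_u=0$.

*Case 2: $u$ is isolated.* Then $k\ge1$ and $m_u=0$, so $T(H,u,A)=Z(H)\le2^{\kappa_e(G)}Z_B(H)$.

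*Case 3: $u$ has one edge $(u,v)$, of weight $t$.* Since $y_u=0$, deleting $u$ changes neither $Z$ nor $Z_B$. Also $m_u(H)=t\,m_v(H-u)$ and $M_u(H)=t\,M_v(H-u)$. Hence

$$T(H,u,A)=T(H-u,v,A/t),\qquad A/t>M_v(H-u).$$

Extending the walk by this edge gives a stage, because $v$ can carry a field only if it is a copy of a visited vertex. This stage has fewer edges, so (3) follows.

*Case 4: $u$ has degree at least 2.* Apply Lemma 6. Each $(H_l,u_l)$ is a stage with the same walk, and $u_l$ has smaller degree than $u$. Parts (iii), (i) and (ii) give $T(H,u,A)\le2^{\kappa_e(G)}(1+\epsilon)Z_B(H)$. Let $\epsilon\to0$. □

## 5 Models with Arbitrary Fields

With fields of both signs, Lemma 5 is unavailable. In §5.1, we instead compare $Z/Z_B$ with the zero-field partition function

$$Z^0(G)=\sum_{F\subseteq\mathcal E:\ \text{all degrees even}}\ \prod_{e\in F}t_e.$$

We bound this quantity in §5.2, and treat graphs without two disjoint cycles in §5.3.

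### 5.1 Even subgraphs bound the error for all fields

**Lemma 8.** *Every attractive binary pairwise model satisfies $Z/Z_B\le Z^0(G)$.*

*Proof.* Hold the singleton means fixed at their true values $m_i$. A distribution on an edge $e=(i,j)$ then has the form $p_{ab}=(1+am_i+bm_j+ab\,\xi)/4$. As in Welling and Teh (2001), it is determined by its odds ratio. Write $\xi=\xi_e(L)$, where $e^{4L}=p_{++}p_{--}/(p_{+-}p_{-+})$. Differentiation gives $\xi_e'(L)=16/\sum_{a,b}p_{ab}^{-1}$.

Put $\alpha=\sqrt{p_{++}p_{--}}$ and $\beta=\sqrt{p_{+-}p_{-+}}$. Then $\alpha/\beta=e^{2L}$ and $\alpha+\beta\le\frac12$, so

$$\sum_{a,b}p_{ab}^{-1}\ge\frac2\alpha+\frac2\beta\ge4(\alpha+\beta)\Big(\frac1\alpha+\frac1\beta\Big)=16\cosh^2L.$$

Therefore

$$0<\xi_e'(L)\le\tanh'(L).\tag{4}$$

For $s\in[0,1]$, let $\Gamma(s)$ be the maximum of entropy plus $s\sum J_{ij}\mathbb E[\sigma_i\sigma_j]$, over distributions with the given means. Define $\Gamma_B(s)$ in the same way, using the local polytope and the Bethe entropy. Then $\Gamma(0)=\Gamma_B(0)$ and $\log(Z/Z_B)\le\Gamma(1)-\Gamma_B(1)$.

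Both maximizers are unique. The Bethe problem separates over the edges, and its solution has correlations $\xi_e(sJ_e)$. The exact solution is an attractive model with couplings $sJ$ and some finite fields. Write its edge correlations as $\xi_e(L_e)$. By the envelope theorem,

$$\Gamma'(s)-\Gamma_B'(s)=\sum_eJ_e\big[\xi_e(L_e)-\xi_e(sJ_e)\big].$$

Let $\tanh L_e^0$ be the correlation on $e$ with couplings $sJ$ and zero fields. By (R2), $L_e^0\ge sJ_e$. Changing the fields at the two ends of $e$ does not alter $L_e$, and by matrix scaling we can choose them so that both means vanish. The covariance is then $\tanh L_e$, so (R5) gives $L_e\le L_e^0$. Using (4),

$$\Gamma'(s)-\Gamma_B'(s)\le\sum_eJ_e\big[\tanh L_e^0-\tanh(sJ_e)\big].$$

The right side is the derivative in $s$ of $\log Z^0$ at couplings $sJ$. Integrating from 0 to 1 proves the result. □

### 5.2 With subcritical weights, the walk can delete whole vertices

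In §4, splitting a vertex leaves copies through which later cycles may pass. With subcritical weights, we can delete the vertex entirely. The following inequality accounts for all the cycles that this destroys.

**Lemma 9.** *Let $I$ be a finite set and $r\in[0,1]$. Let $p_i$, $a_i$ and $c_{ij}=c_{ji}$ be nonnegative, with $\sum_ip_i=1$ and*

$$a_i+\sum_{j\ne i}c_{ij}(1-p_j)\le rp_i\qquad\text{for all }i\in I.\tag{5}$$

*For $S\subseteq I$, define a sum over all matchings $\mathcal M$ on $S$, including the empty one, by*

$$\mu(S)=\sum_{\mathcal M}\Big(\prod_{\{i,j\}\in\mathcal M}c_{ij}\Big)\Big(1+\sum_{i\in S\text{ unmatched}}a_i\Big).$$

*Then $\mu(S)\le1+r\sum_{i\in S}p_i$.*

*Proof.* Use induction on $|S|$. Every nonempty matching contains some pair $\{i,j\}$, and the inductive hypothesis gives $\mu(S\setminus\{i,j\})\le2-p_i-p_j$. Hence

$$\mu(S)\le1+\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}c_{ij}\big[(1-p_i)+(1-p_j)\big].$$

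Summing (5) over $i\in S$ completes the step. □

For now, suppose that $K$ has spectral radius below 1 and that all fields are zero. Then $\phi=(\mathrm{Id}-K)^{-1}\mathbf 1$ is positive and satisfies

$$\phi_{i\to j}\ge\sum_{k\in\mathcal N(i)\setminus j}t_{ik}\phi_{k\to i}.\tag{6}$$

Let $P=(v_0,\dots,v_k)$ be a self-avoiding path, and put $u=v_k$. Let $H_P=G-\{v_0,\dots,v_{k-1}\}$. Let $I_P$ be the set of neighbors of $u$ in $G$, omitting $v_{k-1}$ if $k\ge1$. For $z\in H_P$, define

$$s_z=\sum t_{vz}\,\phi_{v\to z},$$

where the sum is over edges $(v,z)$ that are not on $P$ and have $v\in\{v_0,\dots,v_{k-1}\}$. These numbers act as infinitesimal fields left by the deleted vertices. Set

$$D_P=\sum_{z\in H_P}s_z\langle\sigma_u\sigma_z\rangle_{H_P},\qquad A_P=\sum_{i\in I_P}t_{ui}\phi_{i\to u},\qquad r_P=D_P/A_P,$$

with $r_P=0$ if $I_P$ is empty. The ratio $r_P$ plays the role of $m_u/A$ in §4.

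**Lemma 10.** $0\le r_P\le1$.

*Proof.* Nonnegativity follows from (R2). Give a non-backtracking walk $u=u_0,u_1,\dots,u_l$, with $u_1\in I_P$, the weight $\phi_{u_l\to u_{l-1}}\prod_jt_{u_{j-1}u_j}$. By (6), this weight is at least the total weight of its one-step extensions. So a finite family of such walks, none extending another, has total weight at most $A_P$.

By (R3), $D_P$ is at most the weight of the walks that follow a self-avoiding path in $H_P$ and then leave $H_P$ along an edge not on $P$. These form such a family. □

**Lemma 11.** *Suppose that $I_P$ is nonempty. Let $r=1$ if $I_P$ contains a vertex of $P$. Otherwise let $r=\max_{i\in I_P}r_{Pi}$, where $Pi$ is $P$ extended by $i$. Then*

$$Z^0(H_P)(1+r_P)\le Z^0(H_P-u)(1+r).$$

*Proof.* Let $H'=H_P-u$, and take all correlations in $H'$. Write $t_i=t_{ui}$ and $p_i=t_i\phi_{i\to u}/A_P$ for $i\in I_P$. Let $I'=I_P\cap H'$. For distinct $i,j\in I'$, set

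$$a_i=\frac{t_i}{A_P}\sum_{z\in H'}s_z\langle\sigma_i\sigma_z\rangle,\qquad c_{ij}=t_it_j\langle\sigma_i\sigma_j\rangle.$$

For $i\in I_P\setminus I'$, set $a_i=p_i$ and $c_{ij}=c_{ji}=0$. These last $a_i$ sum to $s_u/A_P$.

We check (5). If $i\notin I'$, then $r=1$ and equality holds. If $i\in I'$, we use $\phi_{u\to j}\ge A_P(1-p_j)$ and $A_{Pi}\le\phi_{i\to u}$, both of which follow from (6). Since $r_{Pi}\le r$,

$$a_i+\sum_{j\ne i}c_{ij}(1-p_j)\le a_i+\sum_{j\ne i}c_{ij}\frac{\phi_{u\to j}}{A_P}=\frac{t_iD_{Pi}}{A_P}\le rp_i.$$

Now sum out $\sigma_u$. Writing $t_S=\prod_{i\in S}t_i$ and $\sigma_S=\prod_{i\in S}\sigma_i$, we obtain

$$\frac{Z^0(H_P)(1+r_P)}{Z^0(H')}=\Big(1+\frac{s_u}{A_P}\Big)\sum_{\substack{S\subseteq I'\\|S|\text{ even}}}t_S\langle\sigma_S\rangle+\sum_{z\in H'}\frac{s_z}{A_P}\sum_{\substack{S\subseteq I'\\|S|\text{ odd}}}t_S\langle\sigma_S\sigma_z\rangle.$$

Apply (R4) to each correlation. In the first sum, a pairing is a matching on $I'$. In the second, it is a matching together with one unmatched element, which is paired with $z$. The right side is therefore at most $\mu(I_P)$, and Lemma 9 bounds this by $1+r$. □

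**Theorem 12.** *With subcritical edge weights and arbitrary fields, $Z/Z_B\le Z^0(G)\le2^{\kappa(G)}$.*

*Proof.* The first inequality is Lemma 8. For the second, by scaling the weights and taking a limit, we may assume that the spectral radius is below 1. Subgraphs inherit this property, so we may use induction on $n$.

Start with a path $P$ consisting of one vertex. Then $Z^0(H_P)(1+r_P)=Z^0(G)$. While $I_P$ is nonempty and contains no vertex of $P$, Lemma 11 lets us extend $P$ without decreasing this quantity. The process ends in one of two ways.

If $I_P$ is empty, then $u$ is isolated in $H_P$. The quantity equals $Z^0(H_P-u)$, which is at most $2^{\kappa(G)}$ by induction.

Otherwise $I_P$ contains a vertex of $P$, so there is a cycle on the vertices of $P$. It is disjoint from $H_P-u$. By Lemma 11 and induction, the quantity is at most $2Z^0(H_P-u)\le2\cdot2^{\kappa(G)-1}$. □

### 5.3 The Bethe partition function counts every forest

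**Lemma 13.** *In any attractive binary pairwise model, the probability that $\{i:X_i=1\}$ induces a forest is at most $Z_B/Z$.*

*Proof.* Rescale $Z$ and $Z_B$ by a common constant so that the configuration with $\{i:X_i=1\}=S$ has weight $\prod_{i\in S}\lambda_i\prod_{e\subseteq S}(1+\alpha_e)$, where $\lambda_i>0$ and $\alpha_e=e^{W_e}-1\ge0$. Expand the second product, in the manner of Fortuin and Kasteleyn (1972), and keep only the acyclic terms. This defines a *forest model* on pairs $(S,F)$, where $F$ is an acyclic set of edges inside $S$, with weights $\prod_{i\in S}\lambda_i\prod_{e\in F}\alpha_e$. Its partition function $Z_F$ includes the full weight of every $S$ that induces a forest. It therefore suffices to prove $Z_F\le Z_B$.

Take a Bethe optimum, with pseudomarginals $q_i=q(X_i=1)$. Its BP messages $\pi$ satisfy

$$\frac{\pi_{i\to j}}{1-\pi_{i\to j}}=\lambda_i\prod_{k\in\mathcal N(i)\setminus j}(1+\alpha_{ik}\pi_{k\to i}),\qquad\frac{q_i}{1-q_i}=\lambda_i\prod_{k\in\mathcal N(i)}(1+\alpha_{ik}\pi_{k\to i}).$$

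Let $p_U$ be the distribution of the forest model on the subgraph induced by $U$. We show by induction on $|U|$ that, for $i\in U$,

$$\frac{p_U(i\in S)}{p_U(i\notin S)}\le\lambda_i\prod_{k\in\mathcal N(i)\cap U}(1+\alpha_{ik}\pi_{k\to i}).\tag{7}$$

Summing over the set $N$ of neighbors joined to $i$ in $F$, the left side equals

$$\lambda_i\sum_{N\subseteq\mathcal N(i)\cap U}\Big(\prod_{k\in N}\alpha_{ik}\Big)\,p_{U\setminus i}\big(\text{the vertices of }N\text{ lie in distinct trees of }(S,F)\big).$$

By the inductive hypothesis, $p_{U'}(k\in S)\le\pi_{k\to i}$ for every $U'\subseteq U\setminus i$ that contains the neighbor $k$. Conditional on the tree $Q$ containing one vertex of $N$, the rest of the configuration is a forest model on $U\setminus(Q\cup\{i\})$. Revealing the trees one at a time bounds the probability above by $\prod_{k\in N}\pi_{k\to i}$. This proves (7), and in particular $p_{\mathcal V}(i\in S)\le q_i$.

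Now multiply every $\lambda_i$ by $e^s$. The derivative of $\log Z_F$ is $\sum_ip_{\mathcal V}(i\in S)$, while $\log Z_B$ is convex in $s$ with subgradient $\sum_iq_i$. Hence $Z_B/Z_F$ is nondecreasing in $s$. As $s\to-\infty$, we have $Z_F\to1$, and the all-zero configuration shows that $Z_B\ge1$ throughout. Thus $Z_F\le Z_B$. □

**Theorem 14.** *Every attractive binary pairwise model on $G$ satisfies $Z\le2Z_B$ if and only if $G$ has no two vertex-disjoint cycles.*

*Proof.* Suppose that $\kappa(G)\le1$. In every configuration, at least one of $\{i:X_i=1\}$ and $\{i:X_i=0\}$ induces a forest. Flipping all variables preserves attractiveness, so Lemma 13 applies to both events. This gives $1\le2Z_B/Z$. The converse follows from the construction in §3. □

Since $Z=Z_B$ when $\kappa(G)=0$, this completes the proof of Theorem 3.

## 6 Discussion

The feedback vertex number measures how many variables must be clamped to make the Bethe approximation exact for all potentials. In the settings of Theorem 3, the largest error to be removed is measured by a different and often smaller number. For example, $K_5$ requires three clamps, yet no attractive model on it has $Z/Z_B>2$. On cubic graphs of logarithmic girth, a linear number of clamps is required, yet with consistent fields $\log(Z/Z_B)=O(n/\log n)$ at every temperature.

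We have not settled the general case.

**Conjecture 15.** *Every attractive binary pairwise model satisfies $Z\le2^{\kappa(G)}Z_B$.*

There are two obstacles to extending our proofs beyond subcritical weights. At a vertex of degree 4 or more, Lemma 6 may leave behind a copy that still lies on a cycle, which is why Theorem 7 counts edge-disjoint cycles. With fields of both signs, the inputs $A_1$ and $A_2$ may have opposite signs, and then (2) is no longer a convex combination.
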